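# A Finite Learning Rate Lowers Every Escape Barrier If and Only If the Noise Is Isotropic

Claude

*Autonomous unpublished manuscript*

## Abstract

On a quadratic loss, stochastic gradient descent (SGD) with a finite learning rate fluctuates more than its diffusion limit, which suggests that it also escapes from minima faster. We determine how far this conclusion extends, for Gaussian noise of constant covariance. With isotropic noise it always holds: the barrier governing escape is strictly lower than the Kramers barrier for every coercive $C^1$ loss, in every dimension, at every learning rate and every momentum. We also find the smallest possible ratio of the two barriers. For every other noise covariance the conclusion is false. We construct an exactly solvable landscape on which a finite learning rate makes escape exponentially less likely. The barrier can rise by a factor proportional to the condition number of the noise, and by no more.

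## 1. Introduction

The escape of SGD from a local minimum is usually computed from a diffusion approximation (Zhu et al., 2019; Xie et al., 2021). Liu, Ziyin and Ueda (2021) asked what changes at a finite learning rate. Their Corollary 4 shows that on a quadratic loss, without momentum, the expected loss after $t$ steps is at least its continuous-time value, whatever the noise covariance. They interpret this as a higher probability of escape. Their Theorem 9 proposes an approximate Kramers rate with a reduced exponent.

A quadratic loss has no barrier, however. Near a saddle the same calculation has the opposite sign, since a finite step makes a concave slope harder to climb. An escape path crosses both kinds of region, and the quadratic theory does not say which effect wins. We settle this question. Our contributions are:

- We prove that with isotropic noise a finite learning rate lowers every escape barrier. The proof needs no convexity, no bound on the Hessian and no restriction on the learning rate or the momentum.
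- We give the sharp limit on this reduction. With momentum, a barrier can almost vanish far below the stability threshold of the quadratic theory.
- We show that every anisotropic noise admits a barrier that rises, and we find the largest possible order of the increase.

Section 2 defines the barriers and Section 3 reviews earlier work. Sections 4 and 5 treat isotropic and anisotropic noise, and Section 6 gives applications. Table 1 summarizes the results. Proofs are in the appendix.

**Table 1.** Here $\lambda$ is the learning rate, $\mu$ the momentum, $C$ the noise covariance and $k$ an upper bound on the curvature.

| | Previous work | This work |
|---|---|---|
| Is escape easier in discrete time? | Mean loss on quadratics, $\mu=0$ (Liu et al., 2021) | On all landscapes if and only if $C\propto I$ |
| How far can a barrier fall? | Approximate formula, $\mu=0$ (Liu et al., 2021) | To the fraction $\big(1-\frac{\lambda k}{2(1-\mu)}\big)_+$ for $C\propto I$; sharp |
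| How far can it rise? | – | By the factor $\operatorname{cond}(C)$; sharp in order |
| Exact barrier | Piecewise linear maps of the line (Reimann et al., 1994) | A family in any dimension, with noise not commuting with the Hessian |

## 2. Background

Throughout, $L\in C^1(\mathbb R^D)$ is coercive, meaning that $L(w)\to\infty$ as $|w|\to\infty$. A *valley* is an open set $\Omega\ne\mathbb R^D$, equal to the interior of its closure, that contains exactly one critical point $a$, a local minimum. The usual example is one basin of a double well. The height of the valley is
$$\Delta L=\inf_p\max_{w\in p}L(w)-L(a)>0,$$
where $p$ ranges over continuous curves from $a$ to $\Omega^c$.

SGD with learning rate $\lambda>0$, momentum $\mu\in[0,1)$ and batch size $S$ is
$$w_{t+1}=w_t+\mu(w_t-w_{t-1})-\lambda(\nabla L(w_t)+\eta_t),\qquad w_{-1}=w_0=a,$$
with independent $\eta_t\sim\mathcal N(0,C/S)$ and $C\succ0$. Put $\gamma=1-\mu$ and $T=\lambda/(2\gamma S)$. The corresponding diffusion is $dw=-\nabla L\,dt+\sqrt{2T}\,C^{1/2}dW$.

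The *kicks* and the *action* of a path $w_1,\dots,w_n$ are
$$u_t=w_{t+1}-(1+\mu)w_t+\mu w_{t-1}+\lambda\nabla L(w_t),\qquad J=\frac1{4\lambda\gamma}\sum_{t=0}^{n-1}u_t^{\rm T}C^{-1}u_t.\tag{1}$$
The discrete and continuous barriers are
$$B_d=\inf J,\qquad B_c=\inf\frac14\int(\dot w+\nabla L)^{\rm T}C^{-1}(\dot w+\nabla L)\,dt,$$
both taken over paths of any finite duration from $a$ to $\Omega^c$.

The kicks of SGD have density proportional to $\exp(-J/T)$. Let $\tau$ be the exit time from $\Omega$. The event $\{\tau\le n\}$ is the closure of its interior in the space of kicks, so Laplace's method gives
$$\lim_{n\to\infty}\lim_{S\to\infty}T\log\mathbb P(\tau\le n)=-B_d.$$
The learning rate stays fixed in this limit. The number $B_c$ is the corresponding exponent of the diffusion (Freidlin and Wentzell, 2012). For $C=I$, the inequality $|\dot w+\nabla L|^2\ge4\dot w\cdot\nabla L$ gives $B_c\ge\Delta L$, and the Kramers law is the corresponding equality.

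To see the competing effects, take $D=1$, $C=1$, $\mu=0$ and a small $\lambda$. Climbing a height $h$ from the bottom of a parabola of curvature $k$ costs $(1-\lambda k/2)h$. Climbing the same height to the top of a parabola of curvature $-\kappa$ costs $(1+\lambda\kappa/2)h$. A comparison of $B_d$ with $\Delta L$ must therefore use the whole path.

## 3. Related Works

**Escape of SGD.** Zhu et al. (2019) and Xie et al. (2021) study escape in continuous time. Ibayashi and Imaizumi (2021) and Azizian et al. (2025) obtain large-deviation estimates as the learning rate tends to zero. The closest work is Liu et al. (2021), whose comparison we extend and whose covariance equation enters our counterexample.

**Noisy Maps.** The action principle for maps is classical (Kifer, 1990). Talkner et al. (1987), Reimann et al. (1994) and Reimann and Talkner (1995) compute escape rates in one dimension, with explicit results for piecewise linear maps and near the continuous-time limit. The case $D=1$ of Theorem 4 belongs to that literature. Hong et al. (2021) and Jin (2026) prove convergence rates for discretized minimum actions as the step vanishes. We know of no earlier result that determines the sign of $B_d-B_c$ for general losses at a fixed learning rate.

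**Tools.** Our main proof uses an advance–delay equation of the kind that describes traveling waves on lattices (Mallet-Paret, 1999). The lower bound in Theorem 3 adapts the standard heavy-ball descent estimate (Zavriev and Kostyuk, 1993). Theorem 6 uses the familiar fact that finite steps break conservation laws of gradient flow (see, e.g., Kunin et al., 2021).

## 4. Theory for Isotropic Noise

In this section $C=I$. A multiple of $I$ rescales both barriers equally.

### 4.1. Every Barrier Is Lowered

**Theorem 1** (Comparison of barriers). *For every loss, every valley, every $\lambda>0$ and every $\mu\in[0,1)$,*
$$B_d<\Delta L\le B_c.$$

This follows from a statement that also locates the end of the path. Let $V(z)$ be the infimum of $J$ over paths from $a$ with $w_n=z$. Let $V^0(z)$ be the infimum over paths that arrive at rest, $w_{n-1}=w_n=z$.

**Theorem 2** (Mountain pass at a finite learning rate). *Suppose $L>L(a)$ and $\nabla L\neq0$ on $0<|w-a|\le r_0$. There is $\epsilon_0>0$, depending only on $L,a,r_0,\lambda,\mu$, with the following property. Let $p$ be a continuous curve from $a$ to a point $z$ with $|z-a|>r_0$, and let $h=\max_pL-L(a)$. Then at least one of the following holds:*

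1. *$V(z)\le L(z)-L(a)-\epsilon_0/h$.*
2. *Some critical point $c$ with $0<L(c)-L(a)\le h$ satisfies $V^0(c)\le L(c)-L(a)-\epsilon_0/h$.*

**Remark.** The proof constructs a continuous curve solving
$$x(s+1)-(1+\mu)x(s)+\mu x(s-1)+\lambda\nabla L(x(s))=2\gamma\,\dot x(s).\tag{2}$$
For each phase $r\in(0,1)$, the samples $x(r),x(r+1),\dots$ form an SGD path with kicks $2\gamma\dot x$. The action, averaged over $r$, equals the height climbed minus an integral of squares. Some phase therefore costs less than the height.

### 4.2. How Far a Barrier Can Fall

We say that $L$ has curvature at most $k$ if $L-\frac k2|w|^2$ is concave.

**Theorem 3** (Sharp range). *Let $L$ have curvature at most $k$, and put $\theta=\frac{\lambda k}{2(1-\mu)}$. Then*
$$(1-\theta)_+\le B_d/\Delta L<1.$$
*For all $\lambda,k>0$, $\mu\in[0,1)$ and $D\ge2$, neither bound can be improved, even among smooth losses.*

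**Remark.** On a quadratic, Corollary 1 of Liu et al. (2021) corresponds to the factor $1-\frac{\lambda k}{2(1+\mu)}$. Without momentum, this is exactly the worst case over all landscapes. With momentum it is far from the worst case. At $\mu=0.9$ and $\lambda k=0.2$ the quadratic factor is about $0.95$, while the infimum is $0$.

## 5. Theory for Anisotropic Noise

### 5.1. An Exactly Solvable Barrier

Let $K=\operatorname{diag}(k_1,\dots,k_D)\succ0$, $\kappa>0$ and $\nu\in\mathbb R^D\setminus\{0\}$. Set
$$e=\kappa(K+\kappa I)^{-1}\nu,\qquad\beta=\kappa/(e\cdot\nu),$$
and define
$$L(w)=\tfrac12w^{\rm T}Kw-\tfrac\beta2(\nu\cdot w-1)_+^2,\qquad\Omega=\{e\cdot w<1\}.\tag{3}$$
This is a quadratic well joined to a quadratic saddle. The saddle lies on $\partial\Omega$ and has curvature $-\kappa$ in the direction $e$. A modification outside $\overline\Omega$ makes $L$ coercive without changing either barrier.

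**Theorem 4** (Exact escape exponent). *Let $\mu=0$, and suppose $\lambda k_i\le1$ and $\nu_i\nu_jC_{ij}\ge0$ for all $i,j$. Define*
$$F(\lambda)=\sum_{i,j}e_ie_jC_{ij}\left[\frac1{k_i+k_j-\lambda k_ik_j}+\frac1{2\kappa+\lambda\kappa^2}\right].$$
*Then $B_d=1/(4F(\lambda))$ and $B_c\le1/(4F(0))$.*

The first term in the bracket comes from the covariance equation in Theorem 1 of Liu et al. (2021), and the second comes from the saddle. Differentiating gives
$$F'(0)=-\frac14\sum_{i,j}e_ie_jC_{ij}\left(\frac{k_i-k_j}{k_i+k_j}\right)^2.\tag{4}$$
If $C$ commutes with $K$, the two effects cancel to first order. Otherwise the saddle can win.

**Theorem 5** (Isotropy is necessary). *Fix $C\succ0$. The inequality $B_d\le B_c$ holds for all losses, valleys and hyperparameters if and only if $C\propto I$. For any other $C$, a single loss of the form (3) has $B_d>B_c$ at $\mu=0$ for all sufficiently small $\lambda>0$.*

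**Remark.** The quadratic comparison of Liu et al. (2021) is valid for this same pair $K,C$. The expected loss inside a well can thus predict the wrong sign for the change in the escape exponent. For each small $\lambda$, the example can also be adjusted so that $C$ is proportional to the Hessian at $a$, as in the usual model of minibatch noise (Appendix A.4).

### 5.2. How Far a Barrier Can Rise

**Theorem 6** (Largest increase). *In all cases $B_d<\operatorname{cond}(C)\,B_c$. Conversely, let $\mu=0$ and let $\lambda>0$ be sufficiently small. There are a loss on $\mathbb R^3$, a valley and $c_\lambda>0$ such that*
$$B_d\ge c_\lambda\operatorname{cond}(C)\,B_c\qquad\text{for all }C=\operatorname{diag}(1,\epsilon,\epsilon),\quad0<\epsilon\le1.$$
*The Lipschitz constant of $\nabla L$ is bounded independently of $\lambda$.*

Thus no smallness condition on the learning rate times the curvature makes the diffusion's exponent accurate to within a universal factor.

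## 6. Applications

### 6.1. The Kramers Problem

Let $C=I$. Suppose the only critical points are two minima $a,a'$ with $L(a')\le L(a)$ and a saddle $b$. Apply Theorem 2 with $z=a'$. The first alternative is impossible because $V\ge0$, so $V^0(b)<L(b)-L(a)$. The saving therefore persists when SGD must stop at the saddle itself.

The saving also appears in the mean escape time.

**Corollary 1.** *Let $C=I$, let $\Omega$ be bounded, and let $L$ have curvature at most $k<2(1-\mu)/\lambda$. Then*
$$\limsup_{S\to\infty}T\log\mathbb E\tau\le B_d<\Delta L.$$

For $D=1$ and $C=1$, Theorem 4 reads
$$\frac{B_d}{\Delta L}=1-\frac{\lambda^2k\kappa}{4+2\lambda(\kappa-k)}.$$
When $\kappa=k$, the noise in Theorem 9 of Liu et al. (2021) is constant, so the two results can be compared. With half of the height in the convex part, their approximation gives $1-\lambda k/4$. The exact ratio for $\lambda k\le1$ is $1-\lambda^2k^2/4$.

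### 6.2. Fluctuations on Non-Quadratic Losses

If $C=I$ and $a$ is the only critical point, the second alternative of Theorem 2 is impossible. Hence $V(z)<L(z)-L(a)$ for every $z\ne a$. Every large fluctuation is cheaper than the Gibbs distribution predicts, which extends the variance inflation on quadratics to all such losses.

### 6.3. Second-Order Methods

A constant preconditioner $P\succ0$ is removed by the substitution $w=P^{1/2}w'$, which changes the noise covariance to $P^{1/2}CP^{1/2}$. By Theorems 1 and 5, a finite learning rate lowers all barriers exactly when $P\propto C^{-1}$. This includes the damped Newton method with $P=K^{-1}$ and $C\propto K$.

## 7. Concluding Remark

The principle that a finite learning rate helps escape holds on every landscape when the noise is isotropic, and it fails on some landscape for each other covariance. Our results concern the exponent for leaving one valley under constant Gaussian noise. They do not address prefactors, state-dependent noise, or the time needed to find a global minimum among many valleys.

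## A. Proofs

### A.1. Proof of Theorems 1 and 2

We first prove Theorem 2. Normalize $a=0$ and $L(a)=0$, and parametrize $p$ by $[0,1]$. Norms and inner products of functions are those of $L^2(\mathbb R;\mathbb R^D)$. Curves on $[0,N]$ are extended by constants, and their velocities by zero.

**Step 1: A coercive operator.** Define
$$Mv(s)=\int_s^{s+1}v,\qquad\mathcal Av(s)=2\gamma v(s)-Mv(s)+\mu Mv(s-1),$$
$$G(v)=\frac12\int_0^1\|v(\cdot+r)-v\|^2dr.$$
With $v=\dot x$, equation (2) is $\mathcal Av=\lambda\nabla L(x)$. Both $\langle v,Mv\rangle$ and $\langle v,Mv(\cdot-1)\rangle$ equal $\int_0^1\langle v,v(\cdot+r)\rangle dr=\|v\|^2-G(v)$. Hence
$$\langle v,\mathcal Av\rangle=\gamma\big(\|v\|^2+G(v)\big).\tag{5}$$
By the Lax–Milgram lemma, the compression $\mathcal A_N$ of $\mathcal A$ to $L^2[0,N]$ has a bounded inverse.

**Step 2: Solving (2).** Fix $0<\delta<r_0/3$ and an integer $N\ge4$. For $x\in C([0,N];\mathbb R^D)$ let $d=d(x)=\max_{[0,1]}|x|$. Choose continuous $\chi_1,\chi_2:[0,\infty)\to[0,1]$ with $\chi_j=1$ on $[0,j\delta]$ and $\chi_j=0$ on $[(j+1)\delta,\infty)$. Set
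$$\Phi(x)(s)=p(\chi_1(d))-\lambda\chi_2(d)\int_s^N\mathcal A_N^{-1}[\nabla L(x)].$$
This map is continuous. It sends bounded sets to bounded subsets of $H^1[0,N]$, so it is compact.

Schaefer's theorem states that a continuous compact map of a Banach space has a fixed point if the solutions of $x=\sigma\Phi(x)$, $0\le\sigma\le1$, form a bounded set (Evans, 2010, §9.2.2). Such a solution has $x(N)=\sigma p(\chi_1(d))$ and $\mathcal A_N\dot x=\sigma\lambda\chi_2(d)\nabla L(x)$. By (5),
$$\gamma\big(\|\dot x\|^2+G(\dot x)\big)=\sigma\lambda\chi_2(d)\,[L(x(N))-L(x(0))].\tag{6}$$
The endpoint $x(N)$ is bounded and $L$ is bounded below, so these solutions are bounded. Let $x$ be a fixed point, and put $v=\dot x$.

We claim that $d<2\delta$. If $d\ge3\delta$, then $x=\Phi(x)\equiv0$, a contradiction. If $2\delta\le d<3\delta$, then $x(N)=0$ and $L(x(0))\ge0$, so (6) again forces $x\equiv0$.

Therefore $\chi_2(d)=1$ and $x$ solves (2) on $[0,N]$. The equation shows that $x$ is $C^1$ there. Moreover,
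$$L(x(0))\ge0,\qquad\|v\|^2\le\lambda h/\gamma,\qquad\text{and either }x(N)=z\text{ or }d>\delta.\tag{7}$$

**Step 3: Sampling.** For an integer $m\le N$ and $r\in(0,1)$, take the path
$$w_{-1}=w_0=0,\qquad w_{j+2}=x(r+j)\quad(-1\le j\le m).$$
Since $|w_1|,|w_2|<2\delta$, the first two kicks cost at most some $\omega(\delta)$, independent of $N$ and $r$, with $\omega(\delta)\to0$ as $\delta\to0$. By (2), the other kicks are $2\gamma v(r+j)$ for $0\le j<m$. Put $\tilde v=v\mathbf 1_{[0,m]}$. Averaging (1) over $r$ shows that some $r$ gives
$$J\le\frac\gamma\lambda\|\tilde v\|^2+\omega(\delta).\tag{8}$$

**Step 4: Where to stop.** Keep $\delta$ fixed and let $N\to\infty$ along a subsequence on which the same alternative of (7) holds. We find $m=m(N)$ and a point $z_\delta$ with $|z_\delta|>r_0$ such that
$$x(m)\to z_\delta,\qquad\int_m^{m+1}|v|\to0,\qquad\gamma\big(\|\tilde v\|^2+G(\tilde v)\big)\le\lambda L(z_\delta)+o(1).\tag{9}$$

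*Case A: $x(N)=z$.* Take $m=N$ and $z_\delta=z$, and use (6).

*Case B: $d>\delta$.* By (7), some integer $m\in[2,N-2]$ has $\int_{m-2}^{m+2}|v|^2=O(1/N)$. Put $\hat v=v-\tilde v$. The cross terms $\langle\tilde v,\mathcal A\hat v\rangle$ and $\langle\hat v,\mathcal A\tilde v\rangle$ are bounded in absolute value by $\int_{m-1}^m|v|\int_m^{m+1}|v|=o(1)$. Pairing $\mathcal Av=\lambda\nabla L(x)$ with $\tilde v$ and with $\hat v$ gives
$$\lambda[L(x(m))-L(x(0))]=\gamma\big(\|\tilde v\|^2+G(\tilde v)\big)+o(1),\qquad L(x(m))\le L(x(N))+o(1).\tag{10}$$

By coercivity, a subsequence of $x(m)$ converges to a point $z_\delta$ with $L(z_\delta)\le h$. On $[m-1,m+1]$ we have $x\to z_\delta$ uniformly and $\mathcal Av\to0$ in $L^2$. Hence $z_\delta$ is a critical point.

If $z_\delta=0$, then (10) and $L(x(0))\ge0$ force $\|\tilde v\|\to0$ and $L(x(0))\to0$. Then $x(0)\to0$ and $d\to0$, contradicting $d>\delta$. So $|z_\delta|>r_0$, and (9) holds. Appending $z_\delta,z_\delta$ to the sampled path brings it to rest at cost $o(1)$.

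**Step 5: A uniform saving.** There is $b_0>0$ such that no $C^1$ curve $y:[0,1]\to\{|w|\le r_0\}$ satisfies all of
$$|y(1)|=r_0,\qquad|y(1)-y(0)|\le b_0,\qquad\sup|2\gamma\dot y-\lambda\nabla L(y)|\le3b_0.$$
Otherwise the Arzelà–Ascoli theorem would give a solution of $2\gamma\dot y=\lambda\nabla L(y)$ with equal, noncritical endpoints. This is impossible, because $L(y(1))-L(y(0))=\frac\lambda{2\gamma}\int|\nabla L(y)|^2>0$.

Let $b=\sup|M\tilde v|$. For large $N$, the first time $s_0$ with $|x(s_0)|=r_0$ lies in $(1,m)$. We have $|x(s_0)-x(s_0-1)|\le b$. By (2) and (9), also $|2\gamma\dot x-\lambda\nabla L(x)|\le2b+o(1)$ on $[s_0-1,s_0]$. Hence $b>b_0$ for large $N$.

Splitting a unit shift into shifts by $r$ and $1-r$, and averaging over $r$, gives $\|\tilde v(\cdot+1)-\tilde v\|^2\le8G(\tilde v)$. Apply the inequality $\sup|f|^2\le\|f\|\|f'\|$ to $f=M\tilde v$:
$$b_0^4\le8\|\tilde v\|^2G(\tilde v)\le\frac{8\lambda h}\gamma G(\tilde v).$$
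Set $\epsilon_0=\gamma^2b_0^4/(8\lambda^2)$. Then (8) and (9) give
$$J\le L(z_\delta)-\epsilon_0/h+\omega(\delta)+o(1).$$

**Step 6: Conclusion.** Let $\delta\to0$ along a sequence on which the same case occurs. Case A gives the first alternative of Theorem 2. In Case B, a subsequence of $z_\delta$ converges to a critical point $c$ with $L(c)\le h$. Moving from rest at $z_\delta$ to rest at $c$ costs $O(|c-z_\delta|^2)$. Thus $V^0(c)\le L(c)-\epsilon_0/h$, and $L(c)>0$ because $V^0\ge0$. This proves Theorem 2.

For Theorem 1, note that an isolated critical point that is a local minimum is a strict one. We may therefore choose $r_0$ as in Theorem 2 with the closed ball inside $\Omega$. For any curve from $a$ to $z\in\Omega^c$, both alternatives end outside $\Omega$, so $B_d\le h-\epsilon_0/h$. Letting $h\to\Delta L$ gives $B_d\le\Delta L-\epsilon_0/\Delta L$. ∎

### A.2. Proof of Theorem 3

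**The bounds.** The upper bound is Theorem 1. For the lower bound assume $\theta<1$. Write $\Delta_t=w_{t+1}-w_t$ and
$$H_n=\sum_{t<n}\big(\nabla L(w_t)\cdot\Delta_t+\tfrac k2|\Delta_t|^2\big).$$
Substitute $\lambda\nabla L(w_t)=u_t-\Delta_t+\mu\Delta_{t-1}$ and use $2\Delta_t\cdot\Delta_{t-1}\le|\Delta_t|^2+|\Delta_{t-1}|^2$. This gives
$$\lambda H_n\le\frac\mu2|\Delta_{-1}|^2+\sum_{t<n}\big(u_t\cdot\Delta_t-\gamma(1-\theta)|\Delta_t|^2\big).\tag{11}$$
Here $\Delta_{-1}=0$, so maximizing each summand gives $H_n\le J/(1-\theta)$.

On the segment from $w_n$ to $w_{n+1}$, the quadratic upper bound for $L$ is convex. Therefore $L-L(a)\le\max(H_n,H_{n+1})$ on that segment. The polygon through any escape path thus shows that $\Delta L\le J/(1-\theta)$.

**Sharpness.** The lower bound, applied to losses of arbitrarily small curvature, shows that the supremum of the ratio is $1$.

For the infimum, we put ripples on a long slope and let the path land only where the slope is small. It suffices to take $D=2$, since further coordinates can be given a separate quadratic loss. Fix $0<k'<k''<k$ with $\theta'=\lambda k'/(2\gamma)<1$, and put $g=\gamma(1-\theta')/\lambda$.

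There is a smooth 1-periodic function $f\ge0$ with $f''\le k''$ and $f'(0)=-k'/2$. To obtain $f'$, mollify the mean-zero sawtooth of slope $k''$, whose infimum is $-k''/2$, and translate it.

Fix a large integer $R$ and let $n\to\infty$. Choose smooth functions as follows.

- The function $\ell$ is coercive, with $\ell''\le k''$ and a local maximum at $n+R$. Its only critical point in $(-\infty,n+R)$ is a minimum $\ell(0)=0$. It has $\ell'=g$ on $[R,n]$ and $\ell(n+R)=gn+O(1)$.
- The cutoff $\zeta_1$ is supported in $[R,n]$ and equals $1$ on $[2R,n-R]$.
- The cutoff $\zeta_2$ is nondecreasing, equals $0$ on $(-\infty,0]$ and equals $1$ on $[R,\infty)$.

Both cutoffs take values in $[0,1]$ and have first and second derivatives $O(1/R)$. Define
$$L(x,y)=\ell(x)+\zeta_1(x)\zeta_2(y)f(x)+\frac{y^2}{2n}.$$
Its Hessian is at most $(k''+O(1/R)+1/n)I\preceq kI$. The derivative $\partial_yL$ has the sign of $y$, so all critical points have $y=0$. Since $L(x,y)\ge L(x,0)=\ell(x)$, the set $\{x<n+R\}$ is a valley of height $gn+O(1)$.

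Consider the path that jumps to $(2R,R)$, moves in unit steps to $(n-R,R)$, and jumps to the saddle $(n+R,0)$. Three kicks are $O(1)$. The others equal
$$\big(\gamma+\lambda(g-k'/2),\ \lambda R/n\big)=\big(2\gamma(1-\theta'),\ \lambda R/n\big).$$
Hence $B_d\le(1-\theta')gn+O(1)$. Let $n\to\infty$ and then $\theta'\uparrow\min(\theta,1)$. ∎

### A.3. Proof of Theorem 4

**The landscape.** Write $\xi=\nu\cdot w$ and $y=e\cdot w$. From $Ke=\kappa(\nu-e)$ we get
$$e\cdot\nabla L=\kappa(\min(\xi,1)-y).\tag{12}$$
A critical point with $\xi\le1$ is the origin, and one with $\xi>1$ has $y=1$. So $\Omega$ is a valley.

If $y\le0$, then $\kappa\xi\le e^{\rm T}Kw$. Since $e^{\rm T}Ke<\kappa^2/\beta$, Cauchy–Schwarz gives $\beta\xi_+^2<w^{\rm T}Kw$ for all such $w\ne0$. Adding a large multiple of $(y-2)_+^2$ therefore makes $L$ coercive. This does not affect paths up to their first exit, so we compute with (3).

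**Notation.** Put $A=I-\lambda K$, $q=1/(1+\lambda\kappa)$ and $g_j=\nu^{\rm T}A^j\nu$. The sequence $g_j$ is nonnegative and nonincreasing, and
$$(1-q)\sum_{j\ge0}q^jA^j\nu=e,\qquad(1-q)\sum_{j\ge0}q^jg_j=\kappa/\beta.\tag{13}$$
Let $\bar w_t=\sum_{s<t}A^{t-1-s}u_s$ and $X_t=\nu\cdot\bar w_t$. Then
$$w_t=\bar w_t+\lambda\beta\sum_{s<t}A^{t-1-s}\nu\,(\xi_s-1)_+.\tag{14}$$

For a linear functional $Y$ of the kicks, let $\operatorname{Var}Y$ be its variance under independent $u_t\sim\mathcal N(0,2\lambda C)$. By Cauchy–Schwarz, the least action that gives $Y\ge1$ is $1/(2\operatorname{Var}Y)$. Under this law, $\bar w_t$ has limiting covariance $\Sigma_{ij}=2C_{ij}/(k_i+k_j-\lambda k_ik_j)$, and
$$e^{\rm T}\Sigma e+2\lambda\,e^{\rm T}Ce\sum_{j\ge1}q^{2j}=2F(\lambda).\tag{15}$$

**Upper bounds.** Since $e^{\rm T}A^j\nu\ge0$, (14) gives $y_m\ge e\cdot\bar w_m$. By (12),
$$y_{t+1}-1\ge(1+\lambda\kappa)(y_t-1)+e\cdot u_t.$$
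Combining these inequalities,
$$q^m(y_{2m}-1)\ge Y_m-1,\qquad Y_m=e\cdot\bar w_m+\sum_{j<m}q^{j+1}e\cdot u_{m+j}.$$
Thus $Y_m\ge1$ forces escape. By (15), $\operatorname{Var}Y_m\to2F(\lambda)$, so $B_d\le1/(4F(\lambda))$.

In continuous time, put $u=\dot w+\nabla L$. Variation of constants gives $y(m)\ge\int_0^me^{\rm T}\exp(-K(m-s))u(s)\,ds$, and (12) gives $\dot y\ge\kappa(y-1)+e\cdot u$. Escape is therefore forced by
$$\int_0^me^{\rm T}\exp(-K(m-s))u(s)\,ds+\int_0^m\exp(-\kappa s)\,e\cdot u(m+s)\,ds\ge1.$$
The least action satisfying this tends to $1/(4F(0))$ as $m\to\infty$.

**Lower bound.** An escape path may cross the junction $\xi=1$ many times. We show that it always makes a weighted average of the $X_t$ at least $1$, and that this average has variance at most $2F(\lambda)$.

Take a path with $y_n\ge1$. Extend it by $w_{n+j}=A^jw_n$, and set $u_t=0$ for $t\ge n$. Then (14) holds for all $t$, with the sum restricted to $s<n$. By (13), $\sum_jq^j(\xi_{n+j}-1)\ge0$.

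Define weights by $\rho_{n+j}=q^j$ for $j\ge0$ and, going backwards for $0\le s<n$, by
$$\rho_s=\mathbf 1[\xi_s>1]\,\lambda\beta\sum_{t>s}g_{t-1-s}\rho_t.$$
Normalize them to sum to one. By (14), $\sum_t\rho_t\xi_t=\sum_t\rho_tX_t+\sum_{s<n}\rho_s(\xi_s-1)$. Therefore
$$\sum_t\rho_tX_t-1=\sum_{t\ge n}\rho_t(\xi_t-1)\ge0.\tag{16}$$

Let $Q_s=\sum_{t\ge s}\rho_t$. We claim that $Q_{s+1}\ge qQ_s$ for all $s$. Equality holds for $s\ge n$. Suppose the claim holds for all indices above $s$. Then the law of $t-1-s$ under $\rho$, conditioned on $t>s$, stochastically dominates the geometric law $(1-q)q^j$. Since $g_j$ is nonincreasing, (13) gives $\rho_s\le\lambda\kappa Q_{s+1}$. This is the claim at $s$.

The claim implies $Q_{s+1}\ge\frac q{1+q}(Q_s+Q_{s+1})$. For independent $s,t\sim\rho$ and $j\ge1$, it follows that
$$\mathbb P(|t-s|\ge j)=2\sum_s\rho_sQ_{s+j}\ge\frac{2q^j}{1+q}\sum_s(Q_s^2-Q_{s+1}^2)=\frac{2q^j}{1+q}.\tag{17}$$
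Equality holds for the geometric weights $(1-q)q^t$.

Now regard the weights as fixed. Starting $\bar w$ from an independent $\mathcal N(0,\Sigma)$ vector can only increase $\operatorname{Var}\sum_t\rho_tX_t$. It also makes $X_t$ stationary, with autocovariance
$$R_j=\sum_{i,l}\nu_i\nu_l\Sigma_{il}(1-\lambda k_i)^j.$$
This is nonincreasing in $j$ by the hypotheses. By (17), the variance $\sum_{s,t}\rho_s\rho_tR_{|t-s|}$ is at most its value for geometric weights. For those weights, (13) gives
$$(1-q)\sum_tq^tX_t=e\cdot\bar w_0+\sum_jq^{j+1}e\cdot u_j,$$
whose variance is $2F(\lambda)$ by (15). Together with (16), this shows $J\ge1/(4F(\lambda))$. ∎

### A.4. Proof of Theorem 5 and the Following Remark

Sufficiency is Theorem 1. Suppose $C\not\propto I$. Rotating two eigenvectors with different eigenvalues by $45^\circ$ gives an orthonormal basis in which $C_{12}>0$. In this basis take $\nu=(1,1,0,\dots,0)$ and $k_1\ne k_2$. The sign hypothesis of Theorem 4 holds, and (4) gives $F'(0)<0$. Hence for small $\lambda>0$,
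$$B_d=\frac1{4F(\lambda)}>\frac1{4F(0)}\ge B_c.$$

For the remark, fix such a $\lambda$ and a positive multiple $K_0$ of $C$. In the first term of (3), replace $K$ by $K+\chi(|w|)(K_0-K)$. Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ near $0$ and to $0$ beyond a small radius $r$. Taking it slowly varying in $\log|w|$ makes $\sup|s\chi'(s)|$ as small as we wish. Then $w\cdot\nabla L>0$ in the punctured ball, so no critical point is created, and the Hessian at $0$ is $K_0$.

Both losses have gradient $O(r)$ in the ball. Cut a nearly optimal escape path for either loss at its last visit to the ball, and replace its first part by a direct move from $0$. This gives a path for the other loss at extra cost $O(r)$. Both barriers therefore change by $O(r)$, and the strict inequality survives for small $r$. ∎

### A.5. Proof of Theorem 6

Let $c_{\min}$ and $c_{\max}$ be the extreme eigenvalues of $C$. Comparing actions with the isotropic case and using Theorem 1 gives $B_d<\Delta L/c_{\min}$ and $B_c\ge\Delta L/c_{\max}$. This proves the first claim.

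For the example, write $w=(x,r\cos\varphi,r\sin\varphi)$ and $s=\varphi-\sin x$. Put $\alpha=\lambda/27$, and let $\psi'(r)=(r-1)(r-3)$. For a $\delta\in(0,1]$ chosen below, define
$$L=\tfrac12x^2+\tfrac12(1+\alpha r)s^2+\tfrac12(r-3)_+^2+\delta\psi(r),\qquad\Omega=\{1<r<5,\ |\varphi|<3\}.$$
Use this formula on $\{1/2\le r\le6,\ |\varphi|\le3.1\}$. Outside that set, cut off all terms except $x^2/2$ and add a confining term in the plane. Then $L$ is coercive and $\nabla L$ has an absolute Lipschitz bound.

At a critical point in $\Omega$, the equation $\partial_\varphi L=0$ gives $s=0$. The other two equations then give $x=0$ and $r=3$. This point is a local minimum, so $\Omega$ is a valley.

**The continuous barrier is bounded.** Take $x(t)=t$, and let the planar coordinates follow gradient flow from $(r,\varphi)=(3,0)$. For $\delta=0$,
$$\dot r=-\alpha s^2/2,\qquad\dot\varphi=-(1+\alpha r)s/r^2,$$
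and $|\varphi|\le1$ throughout.

Suppose $r\ge0.9$ for all time. Then $\int s^2<\infty$. Since $\dot s$ is bounded, $s\to0$, and so $\dot\varphi\to0$. This contradicts $\varphi(t+\pi)-\varphi(t)=-2\sin t+o(1)$.

Thus $r<0.9$ at some finite time. By continuous dependence, the path also leaves $\Omega$ for some small $\delta>0$, which we now fix. It is forced only in the $x$ direction, so $B_c\le M_\lambda$ for a constant independent of $\epsilon$.

**The discrete barrier is of order at least $1/\epsilon$.** Let $\mathcal B=\{2\le r\le4,\ |\varphi|\le2\}$. Consider a planar step from $\mathcal B$ with no planar kick and arbitrary $x$. Uniformly in $x$,
$$r'=r-\lambda\partial_rL+O(\lambda^2),\qquad\varphi'=\varphi-\lambda\partial_\varphi L/r^2+O(\lambda^2).$$
For small $\lambda$, the step decreases $r$ when $r\ge3.5$, and it decreases $|\varphi|$ when $|\varphi|\ge1.5$. When $r\le2.5$ we have $\psi'<0$, and the exact update gives
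$$r'^2=(r-\lambda\partial_rL)^2+\frac{\lambda^2(\partial_\varphi L)^2}{r^2}>r^2+\lambda s^2\Big(\frac\lambda{r^2}-\alpha r\Big)\ge r^2.$$
The outward displacement caused by a tangential step outweighs the inward drift.

Steps have length $O(\lambda)$, so every such step lands in the interior of $\mathcal B$. It depends on $x$ only through $\sin x$. By compactness, it lands at distance at least some $m_\lambda>0$ from the complement of $\mathcal B$.

Any escape therefore needs a planar kick of length at least $m_\lambda$, and $B_d\ge m_\lambda^2/(4\lambda\epsilon)$. Since $\operatorname{cond}(C)=1/\epsilon$, we may take $c_\lambda=m_\lambda^2/(4\lambda M_\lambda)$. ∎

### A.6. Proof of Corollary 1

Fix $\epsilon>0$ and start from any $(w_{-1},w_0)\in\Omega^2$. Without kicks, (11) and the lower bound on $L$ bound $\sum_t|\Delta_t|^2$ uniformly in the starting state. So, for any prescribed tolerance, within a bounded number of steps the path either leaves $\Omega$ or makes two consecutive steps shorter than that tolerance.

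In the second case (1) shows that the gradient is small. The path is then nearly at rest close to $a$ or close to $\partial\Omega$. Near $a$, continue along a fixed, nearly optimal escape path ending outside $\overline\Omega$. Near $\partial\Omega$, or on exit, use a small kick to land at one of finitely many fixed points outside $\overline\Omega$. Finitely many suffice by compactness, because $\Omega^c$ is the closure of its interior.

From every state we thus have a path of action at most $B_d+\epsilon$. Its length and positions are uniformly bounded, and it ends at a uniformly positive distance from $\Omega$. By uniform continuity of $\nabla L$ on bounded sets, all paths in a tube of fixed radius around it escape and have action at most $B_d+2\epsilon$.

For small $T$, this tube has probability at least $\exp(-(B_d+3\epsilon)/T)$. The Markov property then gives $\mathbb E\tau\le n_\epsilon\exp((B_d+3\epsilon)/T)$, where $n_\epsilon$ bounds the lengths. Let $T\to0$, then $\epsilon\to0$, and apply Theorem 1. ∎
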